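# EUCLIDEAN CLASSES OF FUNCTIONS THAT ARE NOT UNIFORM LIMITS OF VAPNIK–ČERVONENKIS CLASSES

Claude

*Autonomous unpublished manuscript*

### Abstract

A class of functions is Euclidean with exponent $V$ if its $\mathcal L^1$ covering numbers are $O(\varepsilon^{-V})$, uniformly over all measures. Such classes are usually assembled from Vapnik–Červonenkis (VC) classes. It is shown that not all of them can be. For each $V>1$ there is a bounded Euclidean class with exponent $V$ that cannot be approximated, uniformly relative to any finite envelope, by classes whose graphs have the VC property. For $V<1$ approximation is always possible; the case $V=1$ is left open. For $V>2$ an explicit construction gives more: under suitable distributions, VC classes of any fixed dimension predict the values 0 and 1 of the functions asymptotically no better than a coin toss.

*Keywords and phrases:* Euclidean class; VC-type class; covering number; envelope; uniform approximation; partial concept class; girth Ramsey theorem.

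## §1. Introduction

Polynomial bounds on covering numbers are a standard hypothesis in empirical process theory. Section 3 of Pollard (1986) describes the usual way to verify them. One starts from classes with the VC property, combines them by sums, products, maxima and minima, and enlarges the envelope where the class behaves badly. For indicator functions with envelope 1, the polynomial bound is equivalent to the VC property. This paper asks whether VC classes also account for all classes of *functions* with polynomial covering numbers.

Let $\mathcal F$ be a class of measurable functions with envelope $F$, so that $|f|\le F$ for all $f$ in $\mathcal F$. Envelopes will always be finite everywhere. For a measure $Q$ with $0<QF<\infty$, write $N_1(\varepsilon,Q,\mathcal F)$ for the least number of closed $\mathcal L^1(Q)$ balls of radius $\varepsilon QF$, centered in $\mathcal F$, that cover $\mathcal F$. Following Nolan and Pollard (1987), call the class *Euclidean$(A,V)$ for $F$* if
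$$N_1(\varepsilon,Q,\mathcal F)\le A\varepsilon^{-V}\qquad\text{for all such }Q\text{ and all }0<\varepsilon\le1 .$$
The number $V$ will be called an exponent. Many later authors say that such a class is of *VC type*.

A class of sets is a VC class if its VC dimension, the largest size of a set that it shatters, is finite. A class of functions is a *VC-graph class* if the sets
$$\operatorname{graph}(g)=\{(x,s):0<s<g(x)\text{ or }0>s>g(x)\}$$
form a VC class. A VC-graph class of measurable functions is Euclidean (Dudley 1978; Pollard 1984, Lemma II.25).

The converse fails for a superficial reason. If $C_1,C_2,\dots$ lists the finite sets of integers, then $\{n^{-1}1_{C_n}\}$ is Euclidean for the envelope 1 but is not a VC-graph class. It is, however, uniformly close to finite classes. The question should therefore allow for approximation.

**(1.1) Definition.** A class $\mathcal F$ is *VC-approximable for the envelope $F$* if for each $\delta>0$ there is a VC-graph class $\mathcal G$ with this property: to each $f$ in $\mathcal F$ there corresponds a $g$ in $\mathcal G$ with $|f-g|\le\delta F$ everywhere.

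The VC dimension may depend on $\delta$ in any way, and the approximating functions need not be measurable. Section 3 shows that the property survives all the operations mentioned above. It also survives convex hulls and, for countable classes, integration against kernels. Nevertheless, for every exponent greater than 1 there is a Euclidean class that does not have it, whichever envelope is chosen.

Dudley (1987) compared entropy conditions with several extensions of the VC property to functions. The work closest to the present problem comes from learning theory. There a function with values 0, 1 and "undefined" is called a partial concept, and one asks whether a class of them can be completed to a VC class. Alon, Hanneke, Holzman and Moran (2021) found a class of VC dimension 1 that cannot. Cheung, Hatami, Hatami and Hosseini (2023) found an example whose restriction to any $n$ points has a completion of polynomial size. Bourneuf, Kiladjian and Thomassé (2026), in a study of Ramsey-theoretic obstructions, reduced that size to $n+1$.

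Those growth conditions control a class at one scale, the gap between 0 and 1. For a Euclidean example the undefined entries must be filled with real numbers so that a single polynomial bound holds at every scale. Section 6 shows that this is a strictly stronger demand than polynomial growth.

The constructions share one idea. Each function climbs from 0 to 1 in $M$ steps. At every step the class contains a complicated pattern of height $1/M$, too faint to disturb the covering numbers. A rounding of the functions to $\{0,1\}$ must jump somewhere, and the jump magnifies a pattern to full height. The main difficulty is that the place of the jump may depend on both the function and the point.

## §2. Statement of the results

Say that a class of sets $\mathcal C$ *separates* a class $\mathcal F$ of $[0,1]$-valued functions if to each $f$ in $\mathcal F$ there is a $C$ in $\mathcal C$ with
$$\{f=1\}\subseteq C\subseteq\{f>0\}.$$

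**(2.1) Theorem.** *For each $V>1$ there is a countable class of $[0,1]$-valued functions on a countable set that is Euclidean with exponent $V$ for the envelope 1, but is not separated by any VC class of sets.*

If $|f-g|<\frac12$ everywhere, then $\{g>\frac12\}$ lies between $\{f=1\}$ and $\{f>0\}$. These level sets form a VC class when $g$ ranges over a VC-graph class. Thus, in the supremum norm, no VC-graph class approximates the class of Theorem 2.1 better than the single constant function $\frac12$ does.

On a countable set a large envelope can repair a bad class, as Example 3.1 of Pollard (1986) illustrates. That remedy is not always available.

**(2.2) Corollary.** *For each $V>1$ there is a countable class of continuous $[0,1]$-valued functions on a Polish space that is Euclidean with exponent $V$ for the envelope 1, but is not VC-approximable for any finite envelope.*

The threshold 1 for the exponent cannot be lowered.

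**(2.3) Theorem.** *A class that is Euclidean for $F$ with an exponent $V<1$ is VC-approximable for $F$. The approximating classes may be taken finite.*

I do not know what happens at $V=1$.

The proof of Theorem 2.1 uses the girth Ramsey theorem of Reiher and Rödl (2023). For $V>2$ there is an elementary construction, which rules out even approximation on average.

**(2.4) Theorem.** *Let $V>2$, let $M\ge2$ be an integer, and put $R=\lfloor M^V\rfloor$. There is a finite family $\{f_t:t\in T\}$ of $[0,1]$-valued functions on a set of $2^{RM^2}$ points, and a probability measure $\mu$ on the pairs $(t,x)$ with $f_t(x)\in\{0,1\}$, such that:*

*(i) the family is Euclidean$(A,V)$ for the envelope 1, with $A$ depending only on $V$;*

*(ii) for every family of sets $\{C_t:t\in T\}$ of VC dimension at most $k$,*
$$\mu\{(t,x):1_{C_t}(x)\ne f_t(x)\}\ \ge\ \frac12-2M\Big(\frac{2^k\log(R+1)}{R}\Big)^{1/2}.$$

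For fixed $k$ the right side tends to $\frac12$ as $M\to\infty$. The same lower bound holds for $\mu|f_t(x)-g_t(x)|$ if the $g_t$ take values in $[0,1]$ and their graphs have VC dimension at most $k$: apply (ii) to the sets $\{g_t>s\}$ and integrate over $0<s<1$.

These results cannot be proved by showing that many sets are needed. On any $n$ points, a $[0,1]$-valued class that is Euclidean$(A,V)$ for the envelope 1 is separated by $A(3n)^V$ sets. To see this, take $Q$ uniform and $\varepsilon=1/(3n)$, and cut the centers at height $\frac12$. So VC dimension $O(\log n)$ always suffices on $n$ points. Theorem 2.4 shows that, for $V>2$, a positive multiple of $\log\log n$ can be necessary.

## §3. VC-approximable classes

Call a class of functions *polynomial* if, for some constants $c$ and $p$, it has at most $cn^p$ distinct restrictions to each set of $n$ points. A polynomial class is a VC-graph class. Any fixed pointwise operation, applied to finitely many polynomial classes, produces a polynomial class.

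**(3.1) Lemma.** *A class $\mathcal F$ is VC-approximable for $F$ if and only if, for each $\delta>0$, there is a polynomial class $\Phi$ with values in a fixed finite subset of $[-1,1]$ such that each $f$ in $\mathcal F$ satisfies $|f-F\phi|\le\delta F$ for some $\phi$ in $\Phi$.*

*Proof.* The condition is sufficient because $\{F\phi:\phi\in\Phi\}$ is polynomial. Conversely, let $\mathcal G$ be a VC-graph class and $m$ a positive integer. For $g$ in $\mathcal G$ put $\phi_g=0$ where $F=0$, and elsewhere put
$$\phi_g=\frac1m\sum_{j=1}^m\big(1\{g>jF/m\}-1\{g<-jF/m\}\big).$$
The values of $\phi_g$ at $n$ points are determined by the trace of $\operatorname{graph}(g)$ on $2mn$ points. By Sauer's lemma the $\phi_g$ form a polynomial class. If $|f-g|\le\delta F$ then $|f-F\phi_g|\le(\delta+m^{-1})F$. □

**(3.2) Theorem.** *Let $\mathcal F$ and $\mathcal G$ be VC-approximable for $F$ and $G$. Then each of the following is VC-approximable:*

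*(i) a subclass of $\mathcal F$, for any envelope at least as large as $F$;*

*(ii) the class $\{f\circ\tau\}$, for the envelope $F\circ\tau$, where $\tau$ is any fixed map;*

*(iii) the classes $\{f+g\}$, $\{fg\}$, $\{f\vee g\}$ and $\{f\wedge g\}$, for the envelopes $F+G$, $FG$, $F\vee G$ and $F\vee G$;*

*(iv) the class $\{\psi(f,g)\}$, for a constant envelope, if $F$ and $G$ are constant and $\psi$ is continuous on $\mathbb R^2$;*

*(v) the pointwise closure of the symmetric convex hull of $\mathcal F$, for the envelope $F$;*

*(vi) the class of functions $y\mapsto\kappa_yf$, for the envelope $y\mapsto\kappa_yF$, if $\mathcal F$ is countable, its members and $F$ are measurable, and the $\kappa_y$ are measures with $\kappa_yF<\infty$.*

*Proof.* For (i) to (iv), apply the operation to the approximations given by Lemma 3.1. Part (iv) uses the uniform continuity of $\psi$ on bounded sets.

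Part (v) uses a sampling argument of Moran and Yehudayoff (2016). Take $\Phi$ as in the lemma, enlarged to be symmetric and to contain zero. A member of the symmetric convex hull lies within $\delta F$ of $F\bar\phi$, where $\bar\phi$ is the mean of a finitely supported probability measure on $\Phi$. For each value $s$, the sets $\{\phi:\phi(x)=s\}$, indexed by $x$, form a VC class of subsets of $\Phi$ (Assouad 1983). By the theorem of Vapnik and Červonenkis (1971) there is an $m$, not depending on $\bar\phi$, such that $\bar\phi$ lies uniformly within $\delta$ of an average of $m$ members of $\Phi$.

These averages form a polynomial class with finitely many values. Its pointwise closure is compact and has the same restrictions to finite sets. After multiplication by $F$, that closure approximates the closed hull to within $2\delta F$.

For (vi), again take $\Phi$ as in the lemma, with at most $cn^p$ restrictions to $n$ points. When $\kappa_yF>0$, sample $m$ points from the probability measure with density $F/\kappa_yF$ relative to $\kappa_y$. By symmetrization and Hoeffding's inequality, the expected largest sampling error over the functions $f/F$ is at most
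$$2\delta+2\big(2m^{-1}\log(2cm^p)\big)^{1/2}.$$
Choose $m$, independently of $y$, to make this less than $3\delta$. Fix points $x_1(y),\dots,x_m(y)$, with $F(x_i(y))>0$, that achieve this accuracy. Then $\kappa_yf$ lies within $4\delta\,\kappa_yF$ of
$$(\kappa_yF)\,m^{-1}\sum_i\phi(x_i(y)),$$
where $\phi$ is the approximation belonging to $f$. Set this expression to zero where $\kappa_yF=0$. The resulting functions of $y$ form a polynomial class. □

Bounded VC-hull classes are therefore VC-approximable. So are the translates and dilates of a kernel of bounded variation, because a monotone function of the affine functions gives a VC-graph class. So is every class that is totally bounded for the distance $\sup|f-f'|/F$. The class in Corollary 2.2 cannot be obtained from such ingredients by any finite sequence of the operations in Theorem 3.2.

## §4. Examples

Both constructions have the following form.

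**(4.1) Definition.** Let $\{f_t:t\in T\}$ be a finite family of functions from a finite set $\mathcal X$ into $\{0,1/M,\dots,1\}$. Suppose each $t$ has a *carrier* $S_t\subseteq\mathcal X$, outside which $f_t$ vanishes, and a collection $\mathcal L_t$ of subsets of $S_t$. Call the members of $\bigcup_t\mathcal L_t$ *lines*. Two distinct points of $S_t$ form a *free pair for $t$* if no member of $\mathcal L_t$ contains both. The family is a *line system with exponent $V$* if:

(a) whenever $x,y$ are distinct points of a line $L\in\mathcal L_t$ and $z\in S_t\setminus L$, at least one of $\{x,z\}$ and $\{y,z\}$ is free for $t$;

(b) for each line $L$, the functions $f_t$ with $L\in\mathcal L_t$ have at most $M^V$ distinct restrictions to $L$, and all these restrictions take values in one set $\{(i-1)/M,\ i/M\}$;

(c) for each set $E$ of at most $n$ points, at most $2n^V$ lines contain two points of $E$, and at most $2n^V$ indices $t$ have a free pair in $E$.

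Lemma 5.1 will show that a line system is Euclidean, with constants that do not depend on $M$.

**(4.2) Example.** Fix integers $M\ge2$ and $R\ge1$. Let $\mathbb K$ be the field with $2^R$ elements, and let $U$ be a basis for it over the field with two elements. For $a\in U$ and $b\in\mathbb K$, write $\sigma(a,b)\in\{0,1\}$ for the coefficient of $a$ in the expansion of $b$, regarded as an integer.

Let $W$ be the space of arrays $(w_{jl})$ over $\mathbb K$, indexed by pairs $j\ne l$ from $\{1,\dots,M\}$. Define a bilinear map from $\mathbb K^M\times\mathbb K^M$ into $W$ by
$$\Psi(u,v)=(u_jv_l)_{j\ne l}.$$
Put $T=U^M\times W$ and $\mathcal X=\mathbb K^M\times W$. For $t=(u,\alpha)$ define
$$S_t=\{(v,\alpha+\Psi(u,v)):v\in\mathbb K^M\},\qquad f_t(v,\beta)=\frac1M\sum_{j=1}^M\sigma(u_j,v_j)\quad\text{on }S_t,$$
with $f_t=0$ elsewhere. Bilinear incidence relations of this kind are a familiar source of graphs with few short cycles (Lazebnik and Ustimenko 1995).

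Let $\mathcal L_t$ consist of the subsets of $S_t$ obtained by varying one coordinate $v_j$ and fixing the others. Such a set is an affine line in $\mathcal X$ with direction $(e_j,\Psi(u,e_j))$, where $e_j$ is the $j$th unit vector. A pair is free precisely when its $v$-components differ in at least two places. Condition (a) follows at once.

A line determines $j$ and the $v_l$ for $l\ne j$. Through its direction it also determines the $u_l$ for $l\ne j$. On the line, $f_t$ therefore equals $\sigma(u_j,v_j)/M$ plus a constant that depends only on the line. There are $R$ choices for $u_j$, so (b) holds if $R\le M^V$.

Two points lie on at most one line. If $(v,\beta)$ and $(v',\beta')$ form a free pair for $(u,\alpha)$, then
$$\beta-\beta'=\Psi(u,v-v').$$
For each $j$ there is an $l\ne j$ with $v_l\ne v'_l$. The pair thus determines every $u_j$, and then $\alpha$. Both counts in (c) are at most $\binom n2$.

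The family is consequently a line system with exponent $V$ whenever $V\ge2$ and $R\le M^V$. □

The second example needs some facts about finite hypergraphs. A hypergraph has *girth greater than $g$* if its vertex–edge incidence graph has no cycle of length at most $2g$. It is *linear* if its girth is greater than 2, that is, if two edges share at most one vertex.

A *forest of copies* of a linear hypergraph is a collection of copies that can be listed so that each copy meets the union of the earlier ones in one of two ways: in at most one vertex, or in exactly the vertices of an edge that belongs both to it and to an earlier copy.

Two known theorems will be used.

**(4.3)** (Erdős and Hajnal 1966.) *For all $D\ge2$, $g$ and $M$ there is a $D$-uniform hypergraph of girth greater than $g$ in which every coloring of the vertices with $M$ colors leaves some edge monochromatic.*

**(4.4)** (Reiher and Rödl 2023; the ordered form is stated as Theorem 3.1 of Reiher, Rödl and Schacht 2025.) *Let $B$ be a linear uniform hypergraph with linearly ordered vertices, and let $r,\ell$ be positive integers. There is an ordered linear hypergraph $H$, with edges of the same size, and a collection $\mathcal H$ of order-preserving copies of $B$ in $H$, with two properties. Every coloring of the edges of $H$ with $r$ colors leaves some member of $\mathcal H$ monochromatic. Every set of at most $\ell$ members of $\mathcal H$ is contained in a forest of copies drawn from $\mathcal H$.*

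Three elementary facts will also be needed.

(F1) *A graph on $n$ vertices with no repeated edges and no cycle of length at most $2h$ has at most $n^{1+1/h}+n$ edges.* Otherwise it would have a subgraph with all degrees greater than $n^{1/h}+1$. A ball of radius $h$ in that subgraph would contain more than $n$ vertices.

(F2) *If a graph homomorphism is one-to-one on each neighborhood, then the image of a cycle contains a cycle that is no longer.* The image is a closed walk that never backtracks.

(F3) *If $B$ has girth greater than $g\ge2$, so does the union of a forest of copies of $B$.* Attaching a copy in at most one vertex creates no cycle that uses both the old and new parts. Suppose it is attached along an edge $e$. A cycle of the incidence graph that lies in neither part contains an arc through the new part between two distinct vertices of $e$. Closing that arc through $e$ gives a cycle in the new copy that is no longer than the original.

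**(4.5) Example.** Fix $V>1$ and an integer $h\ge2$ with $1+1/h\le V$. Let $d\ge2$ and put $M=2^d$.

*The template.* By (4.3) there is a hypergraph $\Gamma$ on $\{1,\dots,N\}$, with edges of size $dM2^d$ and girth greater than $2h$, for which every $M$-coloring of the vertices leaves a monochromatic edge. Split each edge into disjoint pieces of size $d$, one for each label
$$(i,s)\in\{1,\dots,M\}\times\{0,1\}^d .$$
Order $Y=\{1,\dots,N\}\times\{0,\dots,M\}$ lexicographically. From a piece $p_1<\dots<p_d$ with label $(i,s)$, form the increasing tuple
$$\big((p_1,\,i-1+s_1),\ \dots,\ (p_d,\,i-1+s_d)\big),\tag{4.6}$$
and call $i$ its *layer*.

Send the point $(p,i)$ to $p$, and send each tuple to the edge of $\Gamma$ from which it came. Because the pieces of an edge are disjoint, this map of incidence graphs is one-to-one on neighborhoods. By (F2), the tuples form a hypergraph of girth greater than $2h$.

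Next enlarge each tuple of layer $i$ by $(i-1)d$ new vertices placed before all of $Y$, and $(M-i)d$ new vertices placed after all of $Y$. Use different new vertices for different tuples. The result is an ordered $Md$-uniform hypergraph $B$, still of girth greater than $2h$. Any ordered edge of size $Md$ divides into $M$ consecutive *segments* of size $d$. A tuple of layer $i$ is the $i$th segment of its edge.

*The functions.* Apply (4.4) to $B$ with $r=2^{dM}$ and $\ell=2h$. Let $\mathcal X$ be the vertex set of $H$, and let $T=\mathcal H$. Write $\theta_t$ for the order-preserving isomorphism from $B$ onto the copy $t$. Put
$$S_t=\theta_t(Y),\qquad f_t(\theta_t(p,i))=i/M,$$
with $f_t=0$ outside $S_t$. Let $\mathcal L_t$ consist of the images of the tuples (4.6).

*Verification of Definition 4.1.* A failure of (a) would give a cycle of two or three tuples, which the girth excludes.

A line has at least two points, so it lies in only one edge of $H$. Its position as a segment of that edge determines its layer $i$, which is thus the same in every copy that has this line. The restrictions in (b) take values in $\{(i-1)/M,\ i/M\}$, and there are at most $2^d\le M^V$ of them.

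For the first count in (c), choose one pair from $E\cap L$ for each line $L$ that contains two points of $E$. Suppose the chosen pairs contain a cycle of length at most $2h$, where a repeated pair counts as a cycle of length two. Replace each line in the cycle by the edge of $H$ containing it. Distinct lines through a point lie in distinct edges, because different segments of an edge are disjoint. By (F2) we obtain a cycle of at most $2h$ edges, drawn from at most $2h$ copies. This contradicts (4.4) and (F3). By (F1) the number of lines is at most $2n^V$.

For the second count, choose one free pair in $E$ for each index that has one. A cycle of at most $2h$ chosen pairs would involve at most $2h$ distinct copies. Embed them in a forest of copies, and let $t$ be the last of them in its listing. Both points of the pair chosen for $t$ belong to earlier copies, so they lie in one edge of the copy $t$. But that edge meets $S_t$ in a member of $\mathcal L_t$, and so the pair is not free. There is thus no such cycle, and (F1) again gives the bound $2n^V$.

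The family is therefore a line system with exponent $V$. □

## §5. Proofs

The covering numbers are controlled by a random sampling argument, in the spirit of Dudley (1978).

**(5.1) Lemma.** *A line system with exponent $V\ge1$ is Euclidean$(18\cdot42^V,\,V)$ for the envelope 1.*

*Proof.* Fix a probability measure $Q$ and $0<\varepsilon\le1$. Call $t$ *spread* if $Q(S_t\setminus Z)>\varepsilon$ whenever $Z$ is a single point or a member of $\mathcal L_t$.

Draw independent points from $Q$. For a spread $t$, wait for a point $x$ of $S_t$, and then for a point $y$ of $S_t\setminus\{x\}$. If these lie on a line $L\in\mathcal L_t$, wait further for a point of $S_t\setminus L$. By (a) a free pair has then appeared, and the total wait has expectation at most $3/\varepsilon$. With probability at least $\frac12$, the first $\lceil6/\varepsilon\rceil\le7/\varepsilon$ draws contain a free pair for $t$. Sum over $t$ and use (c) to see that at most $4(7/\varepsilon)^V$ indices are spread.

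For a line $L$, let $x_L$ be one of its points of largest mass, and put $b_L=Q(L\setminus\{x_L\})$. If $b_L>\beta$, the expected wait for two distinct points of $L$ is at most $2/\beta$. The same reasoning gives
$$\operatorname{card}\{L:b_L>\beta\}\le4(7/\beta)^V\qquad\text{for all }\beta>0,$$
the case $\beta>1$ being trivial.

Collect the following functions.

1. The $f_t$ with $t$ spread. There are at most $4(7/\varepsilon)^V$.
2. The zero function, and the functions $j\varepsilon1_{\{x\}}/Q\{x\}$ for integers $1\le j\le Q\{x\}/\varepsilon$. There are at most $1+1/\varepsilon$.
3. For each line with $b_L>M\varepsilon$, all the functions $f_t1_L$ with $L\in\mathcal L_t$. By (b) there are at most $M^V\cdot4(7/(M\varepsilon))^V=4(7/\varepsilon)^V$.
4. For each line with $\varepsilon<b_L\le M\varepsilon$, one function $f_t1_L$ with $L\in\mathcal L_t$ for each value that occurs at $x_L$. At most two values occur, so there are at most $8(7/\varepsilon)^V$.

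If $t$ is not spread, then $f_t$ lies within $\varepsilon$ of $f_t1_Z$ in $\mathcal L^1(Q)$, where $Z$ is a point or a member of $\mathcal L_t$. If $Z$ is a point, or a line with $b_Z\le\varepsilon$, then $f_t1_Z$ lies within $2\varepsilon$ of a function of the second kind. If $b_Z>M\varepsilon$, it is itself of the third kind. In the remaining case, (b) puts it within $b_Z/M\le\varepsilon$ of a function of the fourth kind.

Thus at most $18(7/\varepsilon)^V$ balls of radius $3\varepsilon$ cover the family. Doubling the radius allows the centers to be moved into the family. Replace $\varepsilon$ by $\varepsilon/6$ to finish. □

Given countably many classes on disjoint spaces, form their *disjoint union* by extending each function by zero to the union of the spaces, and adjoining the zero function.

**(5.2) Lemma.** *If each class is Euclidean$(A,V)$ for the envelope 1, with $V\ge1$, then the disjoint union is Euclidean$(A+1,V)$ for the envelope 1.*

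*Proof.* Let a probability measure give mass $q_m$ to the $m$th space. If $q_m\le\varepsilon$, the zero function approximates the whole $m$th class. Otherwise $A(q_m/\varepsilon)^V$ centers suffice for that class. Finally, $\sum_mq_m^V\le1$. □

### Proof of Theorem 2.1

Take the disjoint union of the families in Example 4.5 for $d=2,3,\dots$. By the two lemmas it is Euclidean with exponent $V$. It remains to show that a class of sets that separates the $d$th family must shatter some set of $d$ points.

Suppose instead that $\{f_t=1\}\subseteq C_t\subseteq\{f_t>0\}$ for every $t$, and that the $C_t$ shatter no set of $d$ points. Using the order, identify the subsets of each segment with the patterns in $\{0,1\}^d$. For each edge $e$ of $H$ and each $i$, choose a pattern $s^i(e)$ that no $C_t$ cuts from the $i$th segment of $e$. Color $e$ by $(s^1(e),\dots,s^M(e))$. There are at most $2^{dM}$ colors, so all the edges of some copy $t$ have one color $(s^1,\dots,s^M)$.

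For each vertex $p$ of $\Gamma$, the set $C_t$ excludes $\theta_t(p,0)$ and contains $\theta_t(p,M)$. Choose $i(p)$ in $\{1,\dots,M\}$ so that
$$\theta_t(p,i(p)-1)\notin C_t,\qquad\theta_t(p,i(p))\in C_t .$$
By the choice of $\Gamma$, the function $i(\cdot)$ takes a constant value $i$ on some edge of $\Gamma$.

Consider the piece of that edge with label $(i,s^i)$, and its tuple (4.6). The $j$th point of the image of this tuple under $\theta_t$ belongs to $C_t$ if and only if $s^i_j=1$. That image is the $i$th segment of an edge of the copy $t$. So $C_t$ cuts from this segment the very pattern that was chosen as missing, a contradiction. □

### Proof of Corollary 2.2

Let $\mathcal F$ be the class just constructed, on the countable set $\mathcal X$. It contains zero and is Euclidean$(A,V)$ for some $A$. Give $\mathcal X^{\mathbb N}$ the product of the discrete topologies. For a word $w$ of length $j\ge0$, let $[w]$ be the set of sequences that begin with $w$. Define continuous functions
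$$f_w(x)=2^{-j}\,1_{[w]}(x)\,f(x_{j+1})\qquad(f\in\mathcal F).$$

For fixed $j$, the functions $2^jf_w$ form a disjoint union of Euclidean$(A,V)$ classes. If $2^j\varepsilon\le1$, Lemma 5.2 covers the $f_w$ by $(A+1)(2^j\varepsilon)^{-V}$ balls of radius $\varepsilon$. For all larger $j$ the ball around zero suffices. Summing over $j$ shows that the class of all $f_w$ is Euclidean$(2A+3,V)$ for the envelope 1.

Let $F$ be any finite envelope. By Baire's theorem, some set $\{F\le c\}$ is dense in some $[w]$. Let $j$ be the length of $w$. For each $y$ in $\mathcal X$, choose a point $z_y$ in $[wy]$ with $F(z_y)\le c$.

Suppose a VC-graph class $\mathcal G$ approximated the functions $f_w$ to within $\delta F$, where $\delta c<2^{-j-1}$. Then the sets
$$\{y:g(z_y)>2^{-j-1}\}\qquad(g\in\mathcal G)$$
would separate $\mathcal F$. They are inverse images of the graphs under the map $y\mapsto(z_y,2^{-j-1})$, so they form a VC class. This contradicts Theorem 2.1. □

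### Proof of Theorem 2.3

Suppose that for some $0<\delta\le1$ no finite class approximates $\mathcal F$ to within $\delta F$. Then $\mathcal F$ has an infinite subclass in which any two members differ by more than $\delta F(x)$ at some point $x$. At such a point $F(x)>0$.

Take two members and such a point $x_1$. Every other member differs at $x_1$ from at least one of the two by more than $\delta F(x_1)/2$. So one of the two, call it $f_1$, differs in this way from infinitely many members. Repeat the argument within that infinite subclass. We obtain sequences for which
$$|f_i(x_i)-f_j(x_i)|>\delta F(x_i)/2\qquad\text{for }i<j .$$

Let $Q$ be the sum of masses $1/F(x_i)$ at $x_i$, for $i\le m$. Then $QF=m$, and $f_1,\dots,f_m$ are more than $\delta/2$ apart in $\mathcal L^1(Q)$. With $\varepsilon=\delta/(4m)$, the Euclidean bound gives $m\le A(4m/\delta)^V$. This fails for large $m$, because $V<1$. □

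### Proof of Theorem 2.4

Use Example 4.2 with $R=\lfloor M^V\rfloor$. Lemma 5.1 gives (i).

For $s\in\{0,1\}^M$, let $\nu_s$ be the uniform distribution on those pairs $t=(u,\alpha)$, $x=(v,\beta)$ for which $x\in S_t$ and $\sigma(u_j,v_j)=s_j$ for every $j$. Write $\nu_{\mathbf 0}$ and $\nu_{\mathbf 1}$ for the measures given by the two constant strings. They concentrate where $f_t(x)=0$ and where $f_t(x)=1$, respectively. Put $\mu=\frac12(\nu_{\mathbf 0}+\nu_{\mathbf 1})$. We pass from $\nu_{\mathbf 0}$ to $\nu_{\mathbf 1}$ one coordinate at a time, as in the hybrid arguments of complexity theory.

Fix $j$. A *block* is a triple $(u^\circ,v^\circ,\alpha^\circ)$ in $\mathbb K^M\times\mathbb K^M\times W$, with $u^\circ_j=v^\circ_j=0$ and $u^\circ_l\in U$ for $l\ne j$. For $a\in U$ and $b\in\mathbb K$ put
$$t(a)=\big(u^\circ+ae_j,\ \alpha^\circ-\Psi(ae_j,v^\circ)\big),\qquad x(b)=\big(v^\circ+be_j,\ \alpha^\circ+\Psi(u^\circ,v^\circ+be_j)\big).$$
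Because $\Psi(e_j,e_j)=0$, bilinearity gives $x(b)\in S_{t(a)}$ for all $a$ and $b$. Every pair $(t,x)$ with $x\in S_t$ arises from exactly one block and one $(a,b)$. The essential point is that $t(a)$ does not depend on $b$, and $x(b)$ does not depend on $a$.

Suppose $s$ and $s'$ agree except that $s_j=1$ and $s'_j=0$. The block has the same distribution under $\nu_s$ as under $\nu_{s'}$. Given the block, $(a,b)$ is uniform on $\{\sigma=1\}$ under $\nu_s$, and uniform on $\{\sigma=0\}$ under $\nu_{s'}$. Each of these sets is half of $U\times\mathbb K$.

Let $g(t,x)=g_t(x)$ be any real function. It follows that $\nu_sg-\nu_{s'}g$ is an average, over blocks, of
$$\frac2R\,\mathbb E\sum_{a\in U}\eta_a\,g_{t(a)}(x(b)),\qquad\text{where }\eta_a=2\sigma(a,b)-1.\tag{5.3}$$
Here $b$ is uniform on $\mathbb K$, so the $\eta_a$ are independent symmetric signs.

Now let $g_t$ be the indicator of $C_t$. The dual of a class of VC dimension at most $k$ has VC dimension less than $2^{k+1}$ (Assouad 1983). By Sauer's lemma, as $x$ varies the vector $(g_{t(a)}(x))_{a\in U}$ takes at most $J=(R+1)^{2^{k+1}-1}$ values in $\{0,1\}^U$. The usual bound for a maximum of subgaussian variables shows that (5.3) has absolute value at most
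$$\frac2R\big(2R\log(2J)\big)^{1/2}\le4\Big(\frac{2^k\log(R+1)}R\Big)^{1/2}.$$
Adding $M$ such differences bounds $\nu_{\mathbf 1}g-\nu_{\mathbf 0}g$. Assertion (ii) follows, because the probability there equals $\frac12-\frac12(\nu_{\mathbf 1}g-\nu_{\mathbf 0}g)$. □

## §6. Partial concept classes

One might hope to deduce Theorem 2.1, for some exponent, from the earlier examples with polynomial growth, by a general procedure for filling in the undefined values. No such procedure exists.

**(6.1) Example.** Take Example 4.2 with $M=2$, and form the disjoint union over all $R$. Regard the value $\frac12$ as undefined.

Let $E$ be a set of $n$ points. At most $\binom n2$ indices have a free pair in $E$, and each can be given its own separating set. For any other index, (a) shows that $E\cap S_t$ has at most one point or lies within a line $L\in\mathcal L_t$. On that line $f_t$ does not take both the values 0 and 1, so either the empty set or $E\cap L$ separates it on $E$. Altogether $1+n+2\binom n2=n^2+1$ sets suffice. The partial concept class has polynomial growth.

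Now let $\{g_t\}$ be any uniformly bounded family that agrees with $\{f_t\}$ at all the defined entries. For each $R$ we have $\nu_{\mathbf 1}g-\nu_{\mathbf 0}g=1$, and there are only two steps of the form (5.3). Some block must therefore satisfy
$$\mathbb E\sup_x\Big|\sum_{a\in U}\eta_a\,g_{t(a)}(x)\Big|\ge R/4 .$$
Because $R$ is arbitrary, the dual class, consisting of the functions $t\mapsto g_t(x)$, fails the entropy criterion of Dudley, Giné and Zinn (1991) for the uniform Glivenko–Cantelli property. That property passes from a bounded class to its dual (Aiyer et al. 2026). Hence $\{g_t\}$ is not a uniform Glivenko–Cantelli class, and in particular it is not Euclidean for a constant envelope. □
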